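\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PFA}{P_{\mathrm{FA}}}
\newcommand{\PMD}{P_{\mathrm{MD}}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\tph}{\tilde{\varphi}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}

\begin{document}
\title{The Optimal Trade-off Between the Error Exponents in Correlation Detection of High-Dimensional Gaussian Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of deciding whether two Gaussian databases, each with $n$ rows and $d$ features, are independent or $\rho$-correlated under an unknown row permutation. Tamir bounded the type-I and type-II error probabilities of a counting detector for this problem. We find the best trade-off between the two error exponents over all detectors, including the leading constants, when $d\rho^2\to\infty$ and $\rho$ is bounded away from one. It is attained with $O(n^2d)$ operations. Let $I$ be the mutual information of a matched pair. For $\log n\le I$, the exponents are of order $nd\rho^2$, and we give closed-form, non-asymptotic achievability and converse bounds. For $\log n>I$, the exponents are sublinear in $n$, and the trade-off curve is a Legendre-type transform of a ratio of Gamma functions. In particular, above a second critical size, the minimax risk is $\exp\{-(1+o(1))(1-\rho^2)^{-d}/8\}$. The characterization excludes a window of width about $\sqrt{I\log I}$ around $\log n=I$, and sizes $n$ that are doubly exponential in $I$.
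\end{abstract}

\section{Introduction}

Before two anonymized databases are aligned, one has to decide whether they describe the same subjects. In the Gaussian model, this is a test between independence and correlation under a hidden permutation of the rows. The quality of a detector is measured by its false-alarm (type-I) and missed-detection (type-II) probabilities, and the basic question is how small one can be when the other is prescribed.

The main theorem of Tamir \cite[Theorem 1]{Tamir} bounds these two probabilities for a detector that counts the pairs of rows with a large normalized inner product. Later works determined when both probabilities can vanish: for growing $d$, this happens if and only if $d\rho^2\to\infty$ \cite{KN,EH23,JWX}. To our knowledge, the optimal trade-off in this regime has not been determined. The obstacle is that the likelihood ratio is the permanent of a matrix with dependent entries, and one needs its large deviations.

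We replace the permanent by a product of column averages and prove that this loses nothing at the level of error exponents. Let $I=-\frac d2\log(1-\rho^2)$. The contributions are the following.
\begin{enumerate}
\item For $\log n\le I$, Theorem \ref{Thm1} gives an explicit curve of achievable exponents, and a converse that holds for every detector. Both are non-asymptotic, and they agree to first order. The exponents are of order $nd\rho^2$, whereas the type-II exponent in \cite{Tamir} is at most $n/12$.
\item For $\log n>I$, Theorem \ref{Thm2} gives the exact asymptotics of the optimal trade-off and of the minimax risk. This is our main result. The shape of the curve changes continuously with the size of the databases, until it freezes at a second critical size.
\end{enumerate}

\subsection{Related Work}

K and Nazer \cite{KN} analyzed the sum of all inner products. Elimelech and Huleihel \cite{EH23,EH24} sharpened the conditions for detection, and Paslev and Huleihel \cite{PH} treated general distributions. Jiao, Wu, and Xu \cite{JWX}, building on Bai and Hsing \cite{BH}, found the sharp thresholds for strong detection. They also studied the limiting power for a fixed pair distribution, where the errors do not vanish. The point $\log n=I$ is the threshold for almost exact alignment recovery in high dimension \cite{DCK}. Pseudo-likelihoods that avoid the permanent have been used for density estimation from unpaired samples; see \cite{BSS} and its references.

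A column average is the output density of a random codebook, so our analysis is related to soft covering \cite{YC,Yassaee}. The tilting parameter $t$ and the order of $N/n$ in Theorem \ref{Thm2} appear in Yassaee's estimate of the expected relative entropy in that problem \cite{Yassaee}. Merhav \cite{Merhav} studied the trade-off for testing whether a single channel output comes from a codebook. Here there are $n$ outputs and each codeword is used exactly once, and the converse has to show that this constraint does not help the detector.

Several of our tools are borrowed. Theorem \ref{Thm1} uses a Gallager-type bound and the classical change of measure. The coupling in Appendix B is Marton's \cite{Marton}. Writing a second moment as the permanent of a Gram matrix is a device of Han and Niles-Weed \cite{HNW}. Lemma \ref{LemPer} is proved by the random-order method \cite{Rad,AR}; see \cite{Nguyen} for related bounds.

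\subsection{Outline}

Section \ref{Sec2} fixes the notation. Section \ref{Sec3} describes the model and the earlier error bounds. Section \ref{Sec4} presents the detector and the two theorems, and Section \ref{Sec5} compares them with previous work. The proofs are in the appendices.

\section{Notation Conventions}\label{Sec2}

Logarithms are natural. We write $\mu=\calN(0,\boldsymbol I_d)$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\per B=\sum_\sigma\prod_iB_{i\sigma_i}$ is the permanent. Relative entropy is $D(\cdot\|\cdot)$. Limits are taken along sequences of triples $(n,d,\rho)$, and $a\sim b$ means $a/b\to1$. Throughout,
\[
I(r)=-\frac d2\log(1-r^2),\qquad I=I(\rho),\qquad \kappa=d\rho^2 .
\]
In asymptotic statements $\rho\le\rho_0$ for a fixed $\rho_0<1$, so $I$ and $\kappa$ have the same order.

\section{Settings, Problem Formulation, and Prior Work}\label{Sec3}

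\subsection{Settings and Problem Formulation}

For a known $\rho\in(0,1)$, let $P$ be the law of a pair $(X,Y)\in\mathbb R^d\times\mathbb R^d$ whose coordinate pairs are independent standard bivariate Gaussians with correlation $\rho$. We observe $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$. Under $\pr_0$ these $2n$ vectors are IID with law $\mu$. Under $\pr_{1|\sigma}$, where $\sigma$ is an unknown permutation, the pairs $(X_i,Y_{\sigma_i})$ are IID with law $P$.

For a possibly randomized test $\phi$, let
\[
\PFA(\phi)=\pr_0\{\phi=1\},\qquad \PMD(\phi)=\max_\sigma\pr_{1|\sigma}\{\phi=0\}.
\]
We seek the optimal trade-off function and the minimax risk,
\[
\mathsf E(x)=-\log\inf\{\PMD(\phi):\PFA(\phi)\le e^{-x}\},\qquad
\mathsf R=\inf_\phi\,[\PFA(\phi)+\PMD(\phi)].
\]
The likelihood ratio of one pair is the symmetric kernel
\[
L(x,y)=\frac{\mathrm dP}{\mathrm d\mu^{2}}(x,y)=\exp\left\{I+\frac{2\rho x^{\mathsf T}y-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}\right\}.
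\]
The uniform mixture of the laws $\pr_{1|\sigma}$ has density $\Lambda=\per[L(X_i,Y_j)]/n!$ with respect to $\pr_0$.

\subsection{Prior Work}

Let $p_1$ and $p_0$ be the probabilities that the normalized inner product of a matched pair and of an independent pair, respectively, exceeds a given level. The detector of \cite{Tamir} declares correlation if at least $\beta np_1$ pairs exceed that level, where $\beta\in(0,1)$. Theorem 1 of \cite{Tamir} states that
\begin{align}
\PFA&\le\inf_{k\ge1}\frac{k(k+1)\mathsf B(k)\max\{(n^2p_0)^k,\,n^2p_0\}}{(\beta np_1)^k},\label{TamirFA}\\
\PMD&\le\exp\left\{-\min\left(\frac{(1-\beta)^2np_1}{16np_0+2},\frac{(1-\beta)n}{12}\right)\right\},\label{TamirMD}
\end{align}
where $\mathsf B(k)\ge k^k$ is a combinatorial constant.

The generalized likelihood ratio test thresholds $\max_\sigma\prod_iL(X_i,Y_{\sigma_i})$ and was studied in \cite{PH}. If $V$ is the law proportional to $L^\alpha\mu^2$, with $\alpha\in(0,1)$, the union and Chernoff bounds give, for a suitable threshold,
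\begin{equation}\label{GLRT}
\PFA\le n!\,e^{-nD(V\|\mu^2)},\qquad \PMD\le e^{-nD(V\|P)}.
\end{equation}

\section{Optimal Correlation Detection}\label{Sec4}

\subsection{The Proposed ``Column-Average'' Detector}

For $\gamma\ge0$, define
\begin{equation}\label{Stat}
T_\gamma=\sum_{j=1}^n\log\left(\frac1n\sum_{i=1}^ne^{\gamma\|X_i\|^2}L(X_i,Y_j)\right)-\gamma\sum_{i=1}^n\|X_i\|^2 .
\end{equation}
The detector is $\IND\{T_\gamma\ge\vartheta\}$ for a threshold $\vartheta$, and it takes $O(n^2d)$ operations. The statistic $T_0$ would be the log-likelihood ratio if the $Y_j$ chose their partners with replacement. The weights guard against a single row of small norm being taken as the partner of many $Y_j$.

\subsection{Theoretical Guarantees}

Suppose first that $\log n\le I$. For $\alpha\in(0,1)$, put
\begin{equation}\label{Param}
r=\max\left\{\frac{\alpha\rho}{1-\rho^2+\alpha\rho^2},\ \sqrt{1-n^{-2/d}}\right\},\qquad
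\gamma=\frac{\rho(\rho-r)}{2(1-\rho^2)},\qquad v=\frac1{1+2\alpha\gamma},
\end{equation}
and
\begin{align*}
E_0(\alpha)&=d(v-1-\log v)+I(r)-\log n,\\
E_1(\alpha)&=d\left(\frac{v(1-\rho r)}{1-\rho^2}-1-\log v\right)+I(r)-I .
\end{align*}
The next theorem is proved in Appendix A.

\begin{theorem}[Small databases]\label{Thm1}
Let $n,d\in\mathbb N$ and $\rho,\alpha\in(0,1)$, with $\log n\le I$.
\begin{enumerate}
\item The detector $\IND\{T_\gamma\ge n(E_0(\alpha)-E_1(\alpha))\}$ satisfies
\[
\PFA\le e^{-nE_0(\alpha)}\quad\text{and}\quad\PMD\le e^{-nE_1(\alpha)}.
\]
\item Every test satisfies
\[
\PFA\ge\tfrac14e^{-n[E_0(\alpha)+5+12\sqrt\kappa]}\quad\text{or}\quad
\PMD\ge\tfrac14e^{-nE_1(\alpha)-2\sqrt{n\kappa}/(1-\rho)}.
\]
\item If $\rho\le\rho_0$, $\kappa\to\infty$, and $E_0(\alpha)\ge\delta\kappa$ for a fixed $\delta>0$, then
\[
\mathsf E(nE_0(\alpha))=nE_1(\alpha)+O(n\sqrt\kappa).
\]
\end{enumerate}
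\end{theorem}

Now suppose that $\log n>I$. Let
\[
\psi(s)=\log\E_PL^s=sI-\frac d2\log(1-s^2\rho^2),\qquad \psi'(s)=I+\frac{\kappa s}{1-s^2\rho^2},
\]
and define
\[
t=\max\{s\in(0,1]:\psi'(s)\le\log n\},\qquad N=\E_P\min\{L,n\}.
\]
Our main result is proved in Appendix B.

\begin{theorem}[Large databases]\label{Thm2}
Consider a sequence with $\rho\le\rho_0$, $n\ge16$, and $\log n>I$, such that
\begin{equation}\label{Cond}
\frac{t^2\kappa}{\log\log n}\to\infty\qquad\text{and}\qquad t\to t_*\in[0,1].
\end{equation}
For $\alpha\in(0,1)$, let
\[
\lambda(\alpha)=\frac{\Gamma(2-t_*)}{1+t_*}\cdot\frac{\alpha\,\Gamma(1+t_*-\alpha)}{\Gamma(1-\alpha)}.
\]
Then $N\to\infty$ and, for every fixed $a>0$,
\begin{equation}\label{Main}
\frac{\mathsf E(aN)}N\to\sup_{0<\alpha<1}\frac{\lambda(\alpha)-(1-\alpha)a}{\alpha},
\qquad
\frac{-\log\mathsf R}N\to\sup_{0<\alpha<1}\lambda(\alpha).
\end{equation}
Both limits are attained by thresholding $T_0$. Moreover,
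\begin{equation}\label{Nasym}
N\sim\begin{cases}
\dfrac{n^{1-t}e^{\psi(t)}}{t(1-t)\sqrt{2\pi\psi''(t)}}&\text{if }0<t_*<1,\\[3mm]
(1-\rho^2)^{-d}&\text{if }(\log n-\psi'(1))/\sqrt\kappa\to\infty .
\end{cases}
\end{equation}
\end{theorem}

\subsection*{Discussion}

The theorems describe three phases, separated by $\log n=I$ and $\log n=\psi'(1)=I+\kappa/(1-\rho^2)$.

In the first phase, the exponents are of order $n\kappa$. When $\rho\to0$, a Taylor expansion gives $E_0=dr^2/2-\log n+o(\kappa)$ and $E_1=d(\rho-r)^2/2+o(\kappa)$. To first order, the curve is then $\sqrt{E_0+\log n}+\sqrt{E_1}=\sqrt I$.

In the second phase, the evidence comes from the rare pairs for which $L$ is of order $n$. Near that level the law of $L$ has a power tail whose index depends on $t_*$, and this produces the Gamma functions. At the lower end, $t_*=0$, we have $\lambda(\alpha)=\alpha$. Hence $\mathsf E(aN)\sim N$ for every $a$, and there is no trade-off on this scale.

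In the third phase, $t_*=1$ and $\lambda(\alpha)=\alpha(1-\alpha)/2$. In the second case of \eqref{Nasym}, the answer no longer depends on $n$:
\[
\frac{\mathsf E(aN)}N\to\Big(\tfrac1{\sqrt2}-\sqrt a\Big)_+^2,\qquad
\mathsf R=\exp\left\{-\frac{1+o(1)}{8(1-\rho^2)^d}\right\}.
\]

\begin{remark}\normalfont
For $\kappa\to\infty$, the first condition in \eqref{Cond} says that $\log n-I\gg\sqrt{\kappa\log\kappa}$ and $\log\log n\ll\kappa$. The converse of Theorem \ref{Thm1} is informative when $I-\log n\gg\sqrt\kappa$. We do not determine the exponents in the window between these ranges, for doubly exponential $n$, or for $\rho\to1$. For fixed $\rho$ and $n=\lceil e^{Rd}\rceil$, every rate $R\ne-\frac12\log(1-\rho^2)$ is covered.
\end{remark}

\section{Comparison with Previous Work}\label{Sec5}

The right-hand side of \eqref{TamirMD} is never below $e^{-n/12}$. The exponents in \cite{KN} are $O(\kappa)$ for all $n$. When $\log n\le(1-\delta)I$, Theorem \ref{Thm1} makes both exponents of order $n\kappa$ at once. For the example $n=200$, $d=50$, $\rho=0.7$ of \cite{Tamir}, the choice $\alpha=1/2$ gives $r\approx0.4636$, $v\approx0.8604$, $E_0\approx1.29$, and $E_1\approx3.71$. Therefore
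\[
\PFA\le e^{-250},\qquad\PMD\le e^{-700},
\]
while \eqref{TamirMD} cannot go below $e^{-17}$. The other example in \cite{Tamir}, $\rho=0.4$, has $\log n>I$, where our result is only asymptotic.

When the first entry attains the maximum in \eqref{Param}, the achievable pair in Theorem \ref{Thm1} also follows from \eqref{GLRT}. On that branch, what is new is the converse and the fact that no assignment problem has to be solved. The other branch continues the curve down to $E_0=0$. For $\log n\ge I+1$, the first bound in \eqref{GLRT} is trivial.

For $\log n\ge(1+\delta)I$, the results of \cite{KN,JWX} show that the risk vanishes, and \cite{KN} bounds it by $e^{-\Theta(\kappa)}$. In this range $N\ge e^{c\kappa}$ for some $c>0$ (see Appendix C). Under \eqref{Cond}, Theorem \ref{Thm2} thus shows that the risk is doubly exponentially small in $\kappa$, and it identifies $\log\mathsf R$ up to a factor $1+o(1)$.

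\section*{Appendix A - Proof of Theorem \ref{Thm1}}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

Both theorems use the following bound.

\begin{lemma}\label{LemCh}
Let $w>0$ be proportional to $e^{\gamma\|x\|^2}$ and let $\alpha\in(0,1)$. Put $M_w(y)=\frac1n\sum_iw(X_i)L(X_i,y)$ and
\[
Z=\E\Big[\Big(\int M_w^\alpha\dd\mu\Big)^n\prod_iw(X_i)^{-\alpha}\Big].
\]
Then $\IND\{T_\gamma\ge\vartheta\}$ has $\PFA\le e^{-\alpha\vartheta}Z$ and $\PMD\le e^{(1-\alpha)\vartheta}Z$. Also, $\E_0\Lambda^\alpha\le Z$.
\end{lemma}

\begin{proof}
We have $e^{T_\gamma}=\prod_jM_w(Y_j)/\prod_iw(X_i)$, so $\E_0e^{\alpha T_\gamma}=Z$. Under $\pr_{1|\sigma}$, the conditional mean of $e^{(\alpha-1)T_\gamma}$ given $X_1,\ldots,X_n$ is
\[
\prod_iw(X_i)^{-\alpha}\cdot\prod_i\int w(X_i)L(X_i,y)M_w(y)^{\alpha-1}\mu(\mathrm dy).
\]
The $n$ integrals have arithmetic mean $\int M_w^\alpha\dd\mu$. By the AM--GM inequality, $\E_{1|\sigma}e^{(\alpha-1)T_\gamma}\le Z$. Markov's inequality gives the two error bounds. Finally, H\"older's inequality gives $\E_0\Lambda^\alpha\le(\E_0\Lambda e^{(\alpha-1)T_\gamma})^\alpha(\E_0e^{\alpha T_\gamma})^{1-\alpha}\le Z$.
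\end{proof}

We also use the coordinates $\xi=(X+Y)/\sqrt{2(1+\rho)}$ and $\zeta=(X-Y)/\sqrt{2(1-\rho)}$. Under $P$ they are independent with law $\mu$, and
\begin{equation}\label{Diag}
\log L=I+\tfrac\rho2(\|\xi\|^2-\|\zeta\|^2).
\end{equation}
This gives the formula for $\psi$, and shows that $\log L$ has mean $I$ and variance $d\rho^2$ under $P$.

\subsection*{Achievability}

Since $\log n\le I$, we have $0<r\le\rho$ and $1-\rho^2\le v\le1$. Also $I(r)\ge\log n$. Let $V$ be the law of a pair whose coordinate pairs are independent centered Gaussians with variances $v$ and correlation $r$. Let $V_X=\calN(0,v\boldsymbol I_d)$ be its marginal and $f=\mathrm dV_X/\mathrm d\mu$. The formula for Gaussian relative entropy gives
\[
E_0=2D(V_X\|\mu)+I(r)-\log n,\qquad E_1=D(V\|P).
\]
Define
\[
p=\frac{\alpha\rho\,v(1-r^2)}{r(1-\rho^2)}=\frac{\alpha\rho(1-r^2)}{r[1-\rho^2+\alpha\rho(\rho-r)]}.
\]
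The inequality $p\le1$ is equivalent to $r\ge\alpha\rho/(1-\rho^2+\alpha\rho^2)$, with the same case of equality. The inequality $p\ge\alpha$ is equivalent to $(\rho-r)(1+\rho r-\alpha\rho r)\ge0$. Hence
\begin{equation}\label{Slack}
\alpha\le p\le1,\qquad(1-p)(I(r)-\log n)=0 .
\end{equation}

We claim that, for a constant $c_0$,
\begin{equation}\label{Vform}
c_0\,\frac{\mathrm dV}{\mathrm d\mu^2}(x,y)=L(x,y)^{\alpha/p}\,[f(x)f(y)]^{1-1/p}.
\end{equation}
Indeed, put $k=\frac{\alpha\rho}{p(1-\rho^2)}=\frac r{v(1-r^2)}$, so that $1/v-1=pk(\rho-r)$. In each coordinate, the precision matrix of $V$ has off-diagonal entry $-k$ and diagonal entry $1/v+kr$. For the measure defined by the right-hand side, these entries are $-k$ and $1+k\rho+(1-1/p)(1/v-1)=1/v+kr$.

Let $V'$ be a nondegenerate Gaussian law with both marginals equal to $V'_X$ and with mutual information $I'$. Take logarithms in \eqref{Vform}, integrate against $V'$, and use $D(V'\|\mu^2)=I'+2D(V'_X\|\mu)$. This gives
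\begin{multline}\label{Var}
\alpha D(V'\|P)+2(1-\alpha)D(V'_X\|\mu)+(p-\alpha)I'\\
=-p\log c_0+pD(V'\|V)+2(1-p)D(V'_X\|V_X).
\end{multline}
Taking $V'=V$ and using \eqref{Slack}, we get
\begin{equation}\label{Value}
(1-\alpha)E_0+\alpha E_1=-p\log c_0-(p-\alpha)\log n .
\end{equation}

Apply Lemma \ref{LemCh} with $w=f^{-1/\alpha}$, which is proportional to $e^{\gamma\|x\|^2}$. Integrating \eqref{Vform} in $y$ shows that $\int[w(x)L(x,\cdot)]^{\alpha/p}f^{1-1/p}\dd\mu=c_0$ for every $x$. By subadditivity of $z\mapsto z^{\alpha/p}$, and then Jensen's inequality for the probability measure $f\mu$,
\[
\int M_w^\alpha\dd\mu\le n^{-\alpha}\int\Big(f^{-1/p}\sum_i[w(X_i)L(X_i,\cdot)]^{\alpha/p}\Big)^pf\dd\mu\le n^{-\alpha}(nc_0)^p .
\]
Since $\int w^{-\alpha}\dd\mu=1$, \eqref{Value} yields $Z\le e^{-n[(1-\alpha)E_0+\alpha E_1]}$. The threshold $\vartheta=n(E_0-E_1)$ gives part 1.

\subsection*{Converse}

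Let $W_\sigma$ be defined like $\pr_{1|\sigma}$ with $V$ in place of $P$, and let $W$ be the average of the $W_\sigma$. For any test, either $W\{\phi=1\}\ge1/2$, or $W_\sigma\{\phi=0\}\ge1/2$ for some $\sigma$. We use the fact that the log-likelihood ratio of $\calN(0,s\boldsymbol I_d)$ to $\mu$ has variance $d(s-1)^2/2$ under the former law.

Suppose that $W_\sigma\{\phi=0\}\ge1/2$. Under $V$, the vectors $\xi$ and $\zeta$ are independent, with coordinate variances $v\frac{1+r}{1+\rho}$ and $v\frac{1-r}{1-\rho}$. Both lie in $[1-\rho,1/(1-\rho)]$. Thus, under $W_\sigma$, $\log(\mathrm dW_\sigma/\mathrm d\pr_{1|\sigma})$ has mean $nE_1$ and variance at most $n\kappa/(1-\rho)^2$. By Chebyshev's inequality, it exceeds $nE_1+2\sqrt{n\kappa}/(1-\rho)$ with probability at most $1/4$. Changing measure on the rest of $\{\phi=0\}$ gives the bound on $\PMD$.

Suppose that $W\{\phi=1\}\ge1/2$. Let $L_V=\mathrm dV/\mathrm dV_X^2$. The permanent of a nonnegative matrix is at most the product of its column sums, and $n^n/n!\le e^n$. Therefore
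\[
\log\frac{\mathrm dW}{\mathrm d\pr_0}\le n+\sum_j\Big[\log f(X_j)+\log f(Y_j)+\log\Big(\frac{L_V(X_j,Y_j)}n+m_j\Big)\Big],
\]
where $m_j=\frac1n\sum_{i\ne j}L_V(X_i,Y_j)$. The left-hand side has the same law under every $W_\sigma$, so we may take $\sigma$ to be the identity. Then $\E m_j\le1$. Since $z+m\le\max\{z,1\}(1+m)$ and $I(r)\ge\log n$, the last logarithm is at most
\[
I(r)-\log n+|\log L_V(X_j,Y_j)-I(r)|+m_j .
\]
The variables $\log f(X_j)$, $\log f(Y_j)$, and $\log L_V(X_j,Y_j)$ have means $D(V_X\|\mu)$, $D(V_X\|\mu)$, and $I(r)$, and each has variance at most $\kappa$. Hence $\log(\mathrm dW/\mathrm d\pr_0)\le nE_0+n+\Xi$, where $\Xi\ge0$ and $\E\Xi\le n(1+3\sqrt\kappa)$. By Markov's inequality, $\Xi>4n(1+3\sqrt\kappa)$ with probability at most $1/4$. A change of measure gives the bound on $\PFA$, which proves part 2.

\subsection*{The Optimal Exponent}

Part 1 gives $\mathsf E(nE_0(\alpha))\ge nE_1(\alpha)$. The function $E_0$ is continuous. It satisfies $E_0(s)\le Cs^2\kappa$ with $C=C(\rho_0)$, because at parameter $s$ we have $v-1-\log v\le(1/v-1)^2$ and $I(r)-\log n\le I\big(s\rho/(1-\rho^2+s\rho^2)\big)$. So, for large $\kappa$, there is $\alpha'<\alpha$ with
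\[
E_0(\alpha')=E_0(\alpha)-7-12\sqrt\kappa,
\]
and $\alpha'$ is bounded away from zero. A test with $\PFA\le e^{-nE_0(\alpha)}$ violates the first alternative of part 2 at $\alpha'$. Hence $\mathsf E(nE_0(\alpha))\le nE_1(\alpha')+O(\sqrt{n\kappa})$.

Now apply \eqref{Var} and \eqref{Value} at $\alpha'$, taking for $V'$ the law associated with $\alpha$. Since $I'\ge\log n$ and $p\le1$,
\[
(1-\alpha')E_0(\alpha')+\alpha'E_1(\alpha')\le(1-\alpha')E_0(\alpha)+\alpha'E_1(\alpha).
\]
Thus $E_1(\alpha')\le E_1(\alpha)+O(\sqrt\kappa)$, which proves part 3.

\section*{Appendix B - Proof of Theorem \ref{Thm2}}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

\subsection*{Preliminaries}

Fix $\alpha\in(0,1)$. The positive constants $c$ and $C$ do not depend on $(n,d,\rho)$ and may change from line to line. Put
\[
\ell_i(y)=\frac{L(X_i,y)}n,\qquad u_i=\min\{1,\ell_i\},\qquad M=\sum_i\ell_i,\qquad Kg(x)=\int L(x,y)g(y)\mu(\mathrm dy),
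\]
\[
\tau(x)=\int L(x,y)\min\Big\{1,\frac{L(x,y)}n\Big\}\mu(\mathrm dy),\qquad h=\int\tau\dd\mu=\frac Nn .
\]
Note that $0\le\tau\le1$ and $Ku_i(X_i)=\tau(X_i)$. The operator $K$ is a Markov operator that preserves $\mu$, so it is a contraction on $L^2(\mu)$.

We write $O(\Delta)$ for a quantity that is $O(he^{-ct^2\kappa})$ for some $c>0$. By \eqref{Cond} and $\kappa\le2I<2\log n$, such a quantity remains $O(\Delta)$ after multiplication by a fixed power of $\log n$ or of $\kappa$. Also $n\,O(\Delta)=o(N)$.

Let $\varphi(m)=1-\alpha+\alpha m-m^\alpha$ and
\[
S=n^2\int\varphi(1+L/n)\dd\mu^2 .
\]
Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. Define $\tph$ on $\mathbb R$ by $\tph''=\chi\varphi''$ and $\tph(1)=\tph'(1)=0$. Then $\tph$ is convex and its first three derivatives are bounded. Moreover, $0\le\tph\le\varphi$ on $[0,\infty)$, and $\tph=\varphi$ on $[1/2,\infty)$.

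The next three lemmas are proved in Appendices C, D, and E.

\begin{lemma}\label{LemPair}
Under the assumptions of Theorem \ref{Thm2}:
\begin{enumerate}
\item[(a)] $1/n$, $\int\tau^2\dd\mu$, $\int\tau^{3/2}\dd\mu$, and $n\E\|Ku_1\|_2^2$ are all $O(\Delta)$. In particular, $N\to\infty$.
\item[(b)] $S/N\to\lambda(\alpha)$, and \eqref{Nasym} holds.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{LemCol}
Under the assumptions of Theorem \ref{Thm2}:
\begin{enumerate}
\item[(a)] Let $g$ be a fixed bounded Lipschitz function on $[0,\infty)$ that is $C^2$ near $1$, with $g(1)=0$. Then $K[g(M)](X_1)$ and $K[g(M-\ell_1)](X_1)$ differ by at most $C\tau(X_1)$, and both have second moment $O(\Delta)$.
\item[(b)] $\int\pr\{M(y)<1/2\}\mu(\mathrm dy)=O(\Delta)$.
\item[(c)] $\E\int\tph(M)\dd\mu=S/n+O(\Delta)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{LemPer}
If an $n\times n$ matrix $B$ has positive entries and row sums at most one, then
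\[
\log\Big(\frac{n^n}{n!}\per B\Big)\le6\log(en)\,(1+\|B\|_F^2).
\]
\end{lemma}

Let $Z=\E(\int M^\alpha\dd\mu)^n$ be the quantity of Lemma \ref{LemCh} for $\gamma=0$. We will prove that
\begin{equation}\label{Sandwich}
-S-o(N)\le\log\E_0\Lambda^\alpha\le\log Z\le-S+o(N).
\end{equation}
The middle inequality is part of Lemma \ref{LemCh}.

\subsection*{Upper Bound on $Z$}

For $x=(x_1,\ldots,x_n)$, let $F(x)=n\int\tph(M)\dd\mu$, where $M$ is built from $x$. Since $\int M\dd\mu=1$, we have $\int M^\alpha\dd\mu=1-\int\varphi(M)\dd\mu$. Hence $0\le F\le n$ and $Z\le\E e^{-F}$. Let $\nu$ be the probability measure proportional to $e^{-F}\mu^n$, so that
\begin{equation}\label{Gibbs}
-\log\E e^{-F}=\E_\nu F+D(\nu\|\mu^n).
\end{equation}

Let $G=K[\tph'(M)]$ and $G_i=K[\tph'(M-\ell_i)]$, both built from $x$. The function $G_i$ does not depend on $x_i$. Since $\tph'$ is nondecreasing, $G\ge G_i$ everywhere. By Lemma \ref{LemCol}(a), $G(x_i)\le G_i(x_i)+C\tau(x_i)$. Convexity of $\tph$ now gives, for every $x'$,
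\begin{equation}\label{Convex}
F(x')-F(x)\ge\sum_i[G(x_i')-G(x_i)]\ge\sum_i\big[G_i(x_i')-G_i(x_i)-C\tau(x_i)\IND\{x_i\ne x_i'\}\big].
\end{equation}

Couple $(X_i)\sim\mu^n$ and $(X_i')\sim\nu$ one coordinate at a time. Let $\calF_i$ be generated by the first $i$ pairs, and let $q_i\mu$ be the conditional law under $\nu$ of $X_i'$ given $X_1',\ldots,X_{i-1}'$. Given $\calF_{i-1}$, draw $(X_i,X_i')$ from a maximal coupling of $\mu$ and $q_i\mu$. Then $(X_k)_{k>i}$ is independent of $\calF_i$. By the chain rule, $D(\nu\|\mu^n)=\sum_i\E D_i$, where $D_i=\int(q_i\log q_i-q_i+1)\dd\mu$.

Condition on $\calF_{i-1}$ and $(X_k)_{k>i}$. This fixes $G_i$ and leaves the law of $(X_i,X_i')$ equal to the maximal coupling. With $b_i=|G_i|+C\tau$, the $i$-th term of the last sum in \eqref{Convex} has conditional mean
\[
\int\big[(q_i-1)G_i-C\tau(1-q_i)_+\big]\dd\mu\ge-\int|q_i-1|\,b_i\dd\mu\ge-D_i-C\int b_i^2\dd\mu .
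\]
The last step uses the boundedness of $b_i$ and Young's inequality
\[
|q-1|\,b\le(q\log q-q+1)+(e^b-1-b),\qquad q,b\ge0 .
\]
Since $\E\int G_i^2\dd\mu=\E G_i(X_i)^2$, Lemmas \ref{LemPair}(a) and \ref{LemCol}(a) give $\E\int b_i^2\dd\mu=O(\Delta)$. Summing over $i$, we obtain
\[
\E_\nu F+D(\nu\|\mu^n)\ge\E F-n\,O(\Delta).
\]
By \eqref{Gibbs} and Lemma \ref{LemCol}(c), $\log Z\le-S+o(N)$.

\subsection*{Lower Bound on $\E_0\Lambda^\alpha$}

Let $\bar M=\max\{M,1/2\}$ and $\Omega=\prod_j\bar M(Y_j)$. Define
\[
a_i=\int L(X_i,\cdot)\bar M^{\alpha-1}\dd\mu,\qquad
H_{ik}=\int L(X_i,\cdot)L(X_k,\cdot)\bar M^{\alpha-2}\dd\mu,\qquad
B_{ik}=\frac{H_{ik}}{na_i}.
\]
Since $M\le\bar M$, the row sums of $B$ are at most one. Write $\E'$ for expectation under $\pr_0$ given $X_1,\ldots,X_n$. Expanding $\Lambda$ over permutations and using the independence of the $Y_j$, we find
\[
\E'[\Lambda\Omega^{\alpha-1}]=\prod_ia_i,\qquad
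\E'[\Lambda^2\Omega^{\alpha-2}]=\frac{\per H}{n!}=\frac{n^n}{n!}\per B\,\prod_ia_i .
\]
By H\"older's inequality, $(\E'[\Lambda\Omega^{\alpha-1}])^{2-\alpha}\le\E'[\Lambda^\alpha]\,(\E'[\Lambda^2\Omega^{\alpha-2}])^{1-\alpha}$. That is,
\[
\E'\Lambda^\alpha\ge\Big(\frac{n^n}{n!}\per B\Big)^{-(1-\alpha)}\prod_ia_i .
\]
Jensen's inequality and Lemma \ref{LemPer} then give
\begin{equation}\label{Lower}
\log\E_0\Lambda^\alpha\ge n\E\log a_1-6\log(en)\,(1+\E\|B\|_F^2).
\end{equation}

\emph{The first term.} Lemma \ref{LemCol}(a) with $g(m)=\max\{m,1/2\}^{\alpha-1}-1$ gives $\E(a_1-1)^2=O(\Delta)$. Hence $\pi_0:=\pr\{a_1<1/2\}=O(\Delta)$.

By exchangeability, $\E a_1=\E\int M\bar M^{\alpha-1}\dd\mu$. The functions $M\bar M^{\alpha-1}$ and $1-\alpha+\alpha M-\tph(M)$ agree where $M\ge1/2$, and both lie in $[0,1]$ elsewhere. By Lemma \ref{LemCol}(b,c),
\[
\E a_1=1-S/n+O(\Delta).
\]
Next, Jensen's inequality gives $1/a_1\le K[\bar M^{1-\alpha}](X_1)\le1+KM(X_1)$. Since $\int L^2\dd\mu^2=e^{2I}\le n^2$, we get $\E[1/a_1]\le2+n\le3n$. By Jensen's inequality again,
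\[
\E\big[\log(1/a_1)\IND\{a_1<1/2\}\big]\le\pi_0\log\frac{3n}{\pi_0}\le\Big(\pi_0+\frac1n\Big)\log(3n^2)=O(\Delta).
\]
For all $z>0$ we have $\log z\ge(z-1)-(z-1)^2-\log(1/z)\IND\{z<1/2\}$. Combining these estimates, $n\E\log a_1\ge-S-o(N)$.

\emph{The second term.} We have $\ell_k/\bar M\le2u_k$ and $\bar M^{\alpha-1}\le2$. So $B_{1k}\le8Ku_k(X_1)$ when $a_1\ge1/2$. In all cases $\sum_kB_{1k}^2\le1$. Separating the term $k=1$, we get
\[
\frac1n\E\|B\|_F^2\le\pi_0+64\int\tau^2\dd\mu+64\,n\E\|Ku_1\|_2^2=O(\Delta).
\]
Since also $1/n=O(\Delta)$, the second term of \eqref{Lower} is $o(N)$. This proves \eqref{Sandwich}.

\subsection*{From Moments to Error Probabilities}

By \eqref{Sandwich} and Lemma \ref{LemPair}(b), both $Z$ and $\E_0\Lambda^\alpha$ equal $e^{-N(\lambda(\alpha)+o(1))}$ for every $\alpha\in(0,1)$.

For achievability, apply Lemma \ref{LemCh} to $T_0$. The threshold with $e^{-\alpha\vartheta}Z=e^{-aN}$ gives $\PMD\le(Ze^{(1-\alpha)aN})^{1/\alpha}$. The threshold $\vartheta=0$ gives $\PFA+\PMD\le2Z$. Optimizing over $\alpha$ shows that both limits inferior in \eqref{Main} are at least the stated values.

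For the converse, let $W$ be the law with density $\Lambda^\alpha/\E_0\Lambda^\alpha$ with respect to $\pr_0$. For small fixed $z$ of either sign, $N^{-1}\log\E_W\Lambda^z\to\lambda(\alpha)-\lambda(\alpha+z)$. By the Chernoff bound, $N^{-1}\log\Lambda\to-\lambda'(\alpha)$ in $W$-probability. Put
\[
e_0(\alpha)=\lambda(\alpha)-\alpha\lambda'(\alpha),\qquad e_1(\alpha)=\lambda(\alpha)+(1-\alpha)\lambda'(\alpha).
\]
With $W$-probability tending to one, the densities of $\pr_0$ and of the mixture $\Lambda\pr_0$ with respect to $W$ are $e^{-N(e_0(\alpha)+o(1))}$ and $e^{-N(e_1(\alpha)+o(1))}$, respectively. One of the two decisions of any test has $W$-probability at least $1/2$, and $\PMD$ is at least the miss probability under the mixture. Thus, uniformly over tests,
\begin{equation}\label{Dich}
\PFA\ge e^{-N(e_0(\alpha)+o(1))}\quad\text{or}\quad\PMD\ge e^{-N(e_1(\alpha)+o(1))}.
\end{equation}

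The function $\lambda$ extends smoothly to $[0,1]$, with $e_0(0)=0$ and $(1-\alpha)e_0+\alpha e_1=\lambda$. Let $\bar\alpha=\sup\{\alpha\in(0,1):e_0(\alpha)<a\}>0$. By \eqref{Dich} and continuity, $\limsup\mathsf E(aN)/N\le e_1(\bar\alpha)$. Either $\bar\alpha=1$ or $e_0(\bar\alpha)=a$. In both cases $e_1(\bar\alpha)=[\lambda(\bar\alpha)-(1-\bar\alpha)a]/\bar\alpha$, which proves the first limit in \eqref{Main}.

If $t_*>0$, then $\lambda(0)=\lambda(1)=0$, and $e_0=e_1=\sup\lambda$ at an interior maximizer of $\lambda$. If $t_*=0$, then $e_0\equiv0$ and $e_1\equiv1=\sup\lambda$. In either case \eqref{Dich} gives the second limit. This completes the proof of Theorem \ref{Thm2}.

\section*{Appendix C - Proof of Lemma \ref{LemPair}}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}

By splitting the sequence, we may assume that $t<1$ throughout or $t=1$ throughout. Let $P_t=L^te^{-\psi(t)}P$, and put $U=\log(L/n)$, $\varsigma^2=\psi''(t)$, and $\bar h=n^{-t}e^{\psi(t)}$. Note that $\varsigma^2$ has order $\kappa$. For every $g\ge0$,
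\begin{equation}\label{Tilt}
\E_P\,g(L/n)=\bar h\,\E_{P_t}\big[g(e^U)e^{-tU}\big].
\end{equation}
By \eqref{Diag}, under $P_t$ the vectors $\xi$ and $\zeta$ are independent Gaussians with coordinate variances $1/(1-t\rho)$ and $1/(1+t\rho)$. The mean of $U$ is $\psi'(t)-\log n\le0$, and it is zero if $t<1$.

The variable $(U-\E U)/\varsigma$ is a difference of two independent centered $\chi^2_d$ variables with coefficients of order $d^{-1/2}$, and $d\ge\kappa\to\infty$. Its characteristic function tends to $e^{-z^2/2}$, and for $d\ge2$ it is bounded in modulus by $(1+cz^2/d)^{-d/2}\le(1+cz^2/2)^{-1}$. By Fourier inversion, its density converges uniformly to the standard normal density. Hence the density $p_U$ of $U$ under $P_t$ satisfies
\begin{equation}\label{LLT}
\sup p_U\le C/\varsigma,\qquad\text{and, if }t<1,\quad\sqrt{2\pi}\,\varsigma\,p_U\to1\text{ locally uniformly.}
\end{equation}
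Take $g(z)=\min\{1,z\}$ in \eqref{Tilt}. If $t<1$, the event $|U|\le1$ gives $h\ge c\bar h/\varsigma$. If $t=1$, the event $U\le0$ gives $h\ge\bar h/3$ eventually. In both cases
\begin{equation}\label{hbar}
\bar h\le C\sqrt\kappa\,h .
\end{equation}

\subsection*{Part (a)}

Since $\psi(t)\ge tI\ge t\kappa/2$, \eqref{hbar} gives $N\ge ce^{t\kappa/2}/\sqrt\kappa$. So $hN^{-\theta}=O(\Delta)$ whenever $\theta$ is bounded below by a positive constant. In particular, $1/n=h/N=O(\Delta)$.

Nelson's hypercontractive inequality \cite{Nelson} states that $\|Kg\|_2\le\|g\|_{1+\rho^2}$. The function $g=nu_1$ has $\|g\|_1\le1$ and $\|g\|_2^2\le n\tau(X_1)$. By H\"older's inequality, $\|g\|_{1+\rho^2}^2\le(n\tau(X_1))^{1-\theta}$, where $\theta=(1-\rho^2)/(1+\rho^2)$. Jensen's inequality gives
\[
n\E\|Ku_1\|_2^2\le N^{1-\theta}/n=hN^{-\theta}=O(\Delta).
\]

It remains to treat $\tau$. Under $P_t$, the vector $X$ has law $\mu_t=\calN(0,v_t\boldsymbol I_d)$, where
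\[
v_t=\frac{1+t\rho^2}{1-t^2\rho^2},\qquad 0\le v_t-1\le Ct\rho^2,\qquad
\E_{P_t}[Y\mid X]-\rho X=\frac{t\rho(1-\rho^2)}{1+t\rho^2}X .
\]
The relative entropy of a Gaussian law with respect to $\calN(\rho X,(1-\rho^2)\boldsymbol I_d)$ is at least half the squared distance between the means. By the chain rule,
\[
-\log\bar h\ge t\psi'(t)-\psi(t)=D(P_t\|P)\ge D(\mu_t\|\mu)+ct^2\kappa .
\]
Let $f_t=\mathrm d\mu_t/\mathrm d\mu$. Since $\min\{1,z\}\le z^t$, we have $\tau\le\bar hf_t$. For a small fixed $\epsilon\in(0,1)$, with $C$ independent of $\epsilon$,
\[
\log\int f_t^{1+\epsilon}\dd\mu=-\frac d2\big[\epsilon\log v_t+\log(1-\epsilon(v_t-1))\big]\le\epsilon D(\mu_t\|\mu)+C\epsilon^2t^2\kappa .
\]
As $\tau\le1$, it follows that
\[
\int\tau^2\dd\mu\le\bar h^{1+\epsilon}\int f_t^{1+\epsilon}\dd\mu\le\bar h\,e^{-(c\epsilon-C\epsilon^2)t^2\kappa}.
\]
For small enough $\epsilon$ this is $O(\Delta)$, by \eqref{hbar}. Finally, $\int\tau^{3/2}\dd\mu\le(h\int\tau^2\dd\mu)^{1/2}=O(\Delta)$.

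\subsection*{Part (b)}

We have $S/n=\E_Pg_\alpha(L/n)$, where $g_\alpha(z)=\varphi(1+z)/z$. The ratio $g_\alpha(z)/\min\{1,z\}$ is bounded. It tends to $\alpha(1-\alpha)/2$ as $z\to0$, and to $\alpha$ as $z\to\infty$.

Suppose that $0<t_*<1$. By \eqref{Tilt}, \eqref{LLT}, and dominated convergence,
\[
\frac{\sqrt{2\pi}\,\varsigma}{\bar h}\,\E_Pg(L/n)\to\int_0^\infty g(z)z^{-1-t_*}\dd z
\]
for $g=\min\{1,\cdot\}$ and for $g=g_\alpha$. In the first case the integral is $1/(t_*(1-t_*))$, which gives the first line of \eqref{Nasym}. In the second case, two integrations by parts and a beta integral give
\[
\frac{\alpha(1-\alpha)}{t_*(1+t_*)}\int_0^\infty(1+z)^{\alpha-2}z^{-t_*}\dd z
=\frac{\Gamma(1-t_*)}{t_*(1+t_*)}\cdot\frac{\alpha\,\Gamma(1+t_*-\alpha)}{\Gamma(1-\alpha)}.
\]
The ratio of the second integral to the first is $\lambda(\alpha)$.

Suppose that $t_*\in\{0,1\}$. Then $\varsigma h/\bar h\to\infty$. This follows from $h\ge\bar h/3$ if $t=1$, and from \eqref{LLT} and Fatou's lemma if $t<1$. Fix $\epsilon>0$. If $t_*=1$, then by \eqref{Tilt} and \eqref{LLT}, the event $L/n>\epsilon$ contributes $O(\bar h/\varsigma)=o(h)$ to $h$. If $t_*=0$, the same holds for the event $L/n<1/\epsilon$. Letting $\epsilon\to0$, we get $S/N\to\alpha(1-\alpha)/2$ and $S/N\to\alpha$, respectively. These are the values of $\lambda(\alpha)$.

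Finally, if $(\log n-\psi'(1))/\sqrt\kappa\to\infty$, then $t=1$ eventually and $P_1\{U\le0\}\to1$. Hence $N=e^{2I}\E_{P_1}\min\{1,e^{-U}\}\sim(1-\rho^2)^{-d}$.

\section*{Appendix D - Proof of Lemma \ref{LemCol}}
\renewcommand{\theequation}{D.\arabic{equation}}\setcounter{equation}{0}

Let $\omega(z)=\min\{z^2,|z|\}$, and fix $y$. The variables $\ell_i=\ell_i(y)$ are IID with mean $1/n$. By the symmetry of $L$, $n\E\omega(\ell_1)=\tau(y)$. Hence
\begin{equation}\label{Mom}
n\E u_1^2\le\tau(y),\qquad n\E(\ell_1-u_1)\le\tau(y).
\end{equation}
Let $M_k=1+\sum_{i\le k}(\ell_i-1/n)$, so that $M_n=M(y)$. Write $M_k-1=z_1+z_2$, where $z_1$ is the centered sum of the $u_i$ and $z_2$ is the centered sum of the $\ell_i-u_i$. Since $\omega(z_1+z_2)\le4z_1^2+2|z_2|$, \eqref{Mom} gives
\begin{equation}\label{Om}
\E\omega(M_k-1)\le8\tau(y),\qquad0\le k\le n .
\end{equation}

\subsection*{Part (a)}

Removing $\ell_k$ from the argument of $g$ changes its value by at most $Cu_k$. With $k=1$ this gives the first claim. By Lemma \ref{LemPair}(a), it now suffices to show that $G_1=K[g(M-\ell_1)]$, which is independent of $X_1$, satisfies $\E\|G_1\|_2^2=O(\Delta)$.

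The Efron--Stein inequality states that a function $A$ of independent variables has $\operatorname{Var}A\le\sum_k\E(A-A_k)^2$, whenever $A_k$ does not depend on the $k$-th variable. Thus $\operatorname{Var}G_1(x)\le Cn\E[Ku_1(x)^2]$ for each $x$. The integral of this bound is $O(\Delta)$ by Lemma \ref{LemPair}(a).

For the mean, note that $|g(m)-g'(1)(m-1)|\le C\omega(m-1)$ and $\E M(y)=1$. By \eqref{Om} and $\E u_1\le1/n$,
\[
|\E g(M(y)-\ell_1(y))|\le C(\tau(y)+1/n).
\]
Since $K$ is a contraction, $\|\E G_1\|_2^2\le C(\int\tau^2\dd\mu+n^{-2})=O(\Delta)$.

\subsection*{Part (b)}

For independent nonnegative variables, the Chernoff bound with $e^{-z}\le1-z+z^2/2$ gives
\[
\pr\Big\{\sum_iu_i\le\sum_i\E u_i-s\Big\}\le\exp\Big\{-\frac{s^2}{2\sum_i\E u_i^2}\Big\}.
\]
If $\tau(y)\le1/4$, then $\sum_i\E u_i\ge3/4$ by \eqref{Mom}, and so $\pr\{M(y)<1/2\}\le e^{-1/(32\tau(y))}$. Hence this probability is at most $C\tau(y)^2$ for every $y$, and Lemma \ref{LemPair}(a) applies.

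\subsection*{Part (c)}

Let $R(m,z)=\tph(m+z)-\tph(m)-\tph'(m)z$. The first three derivatives of $\tph$ are bounded, so $|R|+|\partial_mR|\le C\omega(z)$ and $|\partial_zR|\le C|z|$. Also $R(1,\ell)=\varphi(1+\ell)$ for $\ell\ge0$. Therefore
\[
|R(m,\ell-1/n)-\varphi(1+\ell)|\le C\min\{1,|m-1|\}\,\omega(\ell)+C(\ell+1/n)/n .
\]
The increments of $M_k$ are independent and centered, so $\E\tph(M(y))=\sum_k\E R(M_{k-1},\ell_k-1/n)$. By \eqref{Om} and the Cauchy--Schwarz inequality, $\E\min\{1,|M_{k-1}-1|\}\le\sqrt{8\tau(y)}$. Since $\ell_k$ is independent of $M_{k-1}$,
\[
\big|\E\tph(M(y))-n\E\varphi(1+\ell_1(y))\big|\le C\tau(y)^{3/2}+C/n .
\]
Integrating in $y$ and applying Lemma \ref{LemPair}(a) completes the proof.

\section*{Appendix E - Proof of Lemma \ref{LemPer}}
\renewcommand{\theequation}{E.\arabic{equation}}\setcounter{equation}{0}

For $b\in(0,1]$, let
\[
\eta(b)=1+\int_0^1\log(b+s(1-b))\dd s=\frac{b\log(1/b)}{1-b},
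\]
with $\eta(1)=1$. This function is increasing and takes values in $(0,1]$. Moreover, $\eta(b)=b\log(1/b)+b\eta(b)\le b\log(e/b)$.

Let $A$ have positive entries and row sums at most one. Order the rows by independent uniform labels. Let each row in turn choose an unused column, with probability proportional to its entries. Given the order, the outcome $\sigma$ has probability $\prod_iA_{i\sigma_i}/s_i$, where $s_i$ is the sum of $A_{i\sigma_k}$ over $k=i$ and the rows $k$ that come after $i$.

Fix $\sigma$. Given the label of row $i$, each other row comes later with some probability $s$, and $s$ is uniform on $[0,1]$. The conditional mean of $s_i$ is at most $A_{i\sigma_i}+s(1-A_{i\sigma_i})$. By Jensen's inequality, $\E\log s_i\le\eta(A_{i\sigma_i})-1$. The probabilities of the outcomes sum to one, so a second use of Jensen's inequality gives
\begin{equation}\label{Order}
\sum_\sigma\prod_iA_{i\sigma_i}e^{-\eta(A_{i\sigma_i})}\le e^{-n}.
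\end{equation}

Let $g(b)=\eta(\min\{1,eb\})$, so that $0\le g(b)\le\min\{1,\,eb\log(e/b)\}$. Put
\[
c_i=1+\sum_kB_{ik}\big(e^{g(B_{ik})}-1\big),\qquad A_{ik}=\frac{B_{ik}e^{g(B_{ik})}}{c_i}.
\]
The row sums of $A$ are at most one, and $A_{ik}\le\min\{1,eB_{ik}\}$. Hence $A_{ik}e^{-\eta(A_{ik})}\ge B_{ik}/c_i$, and \eqref{Order} gives $\per B\le e^{-n}\prod_ic_i$. Using $n^n/n!\le e^n$ and $e^g-1\le2g$, we obtain
\[
\log\Big(\frac{n^n}{n!}\per B\Big)\le\sum_i(c_i-1)\le6\sum_{i,k}B_{ik}^2\log\frac e{B_{ik}}.
\]
The function $b^2\log(e/b)$ is increasing on $(0,1]$, so it is at most $(b^2+n^{-2})\log(en)$. Summing over the $n^2$ entries proves the lemma.

\end{document}
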